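# A Convex View of Domain Adaptation, and the Computational Value of Unlabeled Target Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computational cost of domain adaptation for linear classifiers and majority votes under a bounded density ratio. We show that the PAC-Bayesian trade-off between target disagreement and source joint error is a special case of one convex bound. Minimizing this bound over cubic polynomials solves the following task in polynomial time: an unknown linear classifier is correct on the source outside a band around its boundary, the source labels inside the band are arbitrary, and the target avoids the band. Higher degrees give quasi-polynomial time when the labels and the reliable region are described by a fixed number of linear tests with a margin on the target. The unlabeled target sample is what makes this efficient. Without it, polynomially many labels still suffice for the band task, but polynomial time is impossible under the LWE assumption. The statistical query complexity then reaches $\exp(d^{\Omega(1)})$ in dimension $d$, with all parameters polynomial in $d$.

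## 1 Introduction

A classifier is often trained on one distribution, the source, and then used on another, the target, from which only unlabeled examples are available. This is the problem of *domain adaptation* (DA). It is usually approached by reweighting the source [2, 3], by controlling a divergence between the domains [4, 5], or by pushing the decision boundary away from the target examples [6]. Germain et al. [1] gave a PAC-Bayesian form to the last idea. They bound the target risk by the voters' disagreement on the target plus a multiple of their joint error on the source. Their analysis leaves two questions. The resulting objective is non-convex, so can a trade-off of this kind be optimized with a guarantee? And what does the target term provide that the source alone does not?

In this paper, we answer both questions for *band tasks*. An unknown vector $\mathbf w$ of norm at most $W$ classifies the source correctly wherever $|\mathbf w\cdot\mathbf x|>1$. All other source labels are arbitrary, and they may be the vast majority. The target satisfies $|\mathbf w\cdot\mathbf x|\ge1+\kappa$ and has density at most $\beta$ with respect to the source. Inputs lie in the unit ball, and nothing else is assumed of the marginals.

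- **With a target sample, band tasks are easy.** A convex form of the two-term bound (Th. 2) reaches risk $\epsilon$ in time polynomial in $W$, $1/\kappa$, $\beta$ and $1/\epsilon$ (Th. 4). In finite dimension, it is enough that $|\mathbf w\cdot\mathbf x|>1$ on the target, and this threshold is sharp (Th. 5).
- **The method extends beyond bands.** It takes quasi-polynomial time when a fixed number of linear tests, with a margin on the target, determine the labels and the region where they are reliable (Th. 6).
- **The target sample saves almost no labels.** In $\mathbb R^d$, with $W\ge2\sqrt d$ and at least $\beta d$ labels, it improves the minimax risk by at most a logarithmic factor (Prop. 7).
- **Without it, band tasks are hard.** Take $W=3\sqrt d$, $\beta\ge\sqrt{2/\kappa}$, $d$ large enough and a constant accuracy. The statistical query complexity is then $d^{\Theta(\ln\beta/\sqrt\kappa)}$, up to a factor $\ln(2/\kappa)$ in the exponent (Th. 8). Under LWE, no polynomial-time source-only learner exists (Th. 10).

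To our knowledge, neither the polynomial-time guarantee nor this separation was known. Ben-David and Urner [7] showed that a bounded ratio and a realizable target do not suffice for DA, so the unreliable region must be restricted in some way. In the settings of [8, 9], unlabeled target data do not improve minimax rates. Amortila et al. [10] handle bounded misspecification in regression from the source alone, and leave computation open. The efficient algorithms of [11, 12, 13, 14] use target data to abstain or to reject a shift. Here the learner must predict on the whole target, although no linear classifier need be good on the source.

Our source-only problem is close to reliable learning [15, 16]. For Gaussian halfspaces of bias $\alpha$, that problem has a $d^{\Omega(\log1/\alpha)}$ statistical query lower bound [17], which is the closest precedent of Th. 8. Convex relaxations of transductive SVMs go back to [18]. The technical ideas that we borrow are credited where they are used.

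## 2 Domain Adaptation Setting and the Previous Analysis

**Notations.** Inputs lie in the unit ball $\mathbf X$ of a Hilbert space, which is either $\mathbb R^d$ or accessed through a kernel. Labels lie in $Y=\{-1,1\}$. The source $\mathcal S$ and the target $\mathcal T$ are distributions on $\mathbf X\times Y$, with marginals $\mathcal S_{\mathbf X}$ and $\mathcal T_{\mathbf X}$. We assume that the density $\omega=d\mathcal T/d\mathcal S$ exists, and set $\beta_q=\|\omega\|_{L_q(\mathcal S)}$ for $1<q\le\infty$. We write $\mathbf I[\cdot]$ for an indicator and $t_+=\max(t,0)$.

A function $f:\mathbf X\to\mathbb R$ defines a Gibbs classifier $G_f$, whose random prediction at $\mathbf x$ has mean $f(\mathbf x)$ clipped to $[-1,1]$. Its error probability on a domain $\mathcal D$ is $\mathbf R_{\mathcal D}(G_f)$. The associated vote satisfies $\mathbf R_{\mathcal D}(\operatorname{sign}f)\le2\,\mathbf R_{\mathcal D}(G_f)$.

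For a posterior $\rho$ on a set $\mathcal H$ of binary voters, let $M_\rho(\mathbf x)=\mathbf E_{h\sim\rho}h(\mathbf x)$ and $G_\rho=G_{M_\rho}$. The expected disagreement and joint error [19] are
$$\mathbf d_{\mathcal D_{\mathbf X}}(\rho)=\tfrac12\,\mathbf E_{\mathcal D}(1-M_\rho^2),\qquad \mathbf e_{\mathcal D}(\rho)=\tfrac14\,\mathbf E_{\mathcal D}(1-yM_\rho)^2 .$$

**The Previous Two-Term Analysis and Algorithm.**

**Theorem 1** (Germain et al. [1])**.** *For every $q>1$ and every $\rho$ on $\mathcal H$,*
$$\mathbf R_{\mathcal T}(G_\rho)\le\tfrac12\,\mathbf d_{\mathcal T_{\mathbf X}}(\rho)+\beta_q\,\big[\mathbf e_{\mathcal S}(\rho)\big]^{1-1/q}.$$

Their algorithm, DALC, runs gradient descent on a regularized version of this bound, with $q=\infty$ and Gaussian posteriors $\rho_{\mathbf w}$ on linear voters.

In Th. 1, the target term can do little. For the majority vote, the theorem gives $\mathbf d_{\mathcal T_{\mathbf X}}(\rho)+2\beta_\infty\mathbf e_{\mathcal S}(\rho)$, while Markov's inequality gives $4\beta_\infty\mathbf e_{\mathcal S}(\rho)$ with no target term. The reason is that the joint error also charges source points on which the voters are merely divided. If half of the source is labeled by coin flips, every posterior has $\mathbf e_{\mathcal S}(\rho)\ge1/8$, even when the target avoids that half. We therefore charge only the *confident* errors.

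**Definition** (band task)**.** Let $W,\beta\ge1$ and $0<\kappa\le1/2$. The pair $(\mathcal S,\mathcal T)$ is a $(W,\kappa,\beta)$-*band task* if $\beta_\infty\le\beta$ and some $\mathbf w$ with $\|\mathbf w\|\le W$ satisfies
$$y\,\mathbf w\cdot\mathbf x\ge-1\quad\mathcal S\text{-a.s.},\qquad\qquad|\mathbf w\cdot\mathbf x|\ge1+\kappa\quad\mathcal T_{\mathbf X}\text{-a.s.}\tag{1}$$

Since $\mathcal T$ has a density, (1) forces $y\,\mathbf w\cdot\mathbf x\ge1+\kappa$ on the target. For $\rho_{\mathbf w}$ and unit-norm inputs, the first condition caps the joint error at each source point, and the second caps the disagreement at each target point.

The definition also covers arbitrary voters with a prior $\pi$. Represent $\mathbf x$ by the unit vector $(h(\mathbf x))_{h\in\mathcal H}$ of $L_2(\pi)$. For a level $\theta\in(0,1)$, the vector $\mathbf w=\theta^{-1}d\rho/d\pi$ then gives $\mathbf w\cdot\mathbf x=M_\rho(\mathbf x)/\theta$ and $\|\mathbf w\|^2=(1+\chi^2(\rho\|\pi))/\theta^2$.

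## 3 A Convex Domain Adaptation Bound and Algorithm

In Th. 1, one function $M_\rho$ carries both the prediction and the confidence. We give these roles to two free functions $f$ and $g$. The resulting losses resemble the surrogate of Cortes, DeSalvo and Mohri [20] for learning with rejection. Here they are measured on different domains, and the classifier never rejects.

**Theorem 2.** *Let $1<q\le\infty$ and $1/p=1-1/q$. For all measurable $f,g:\mathbf X\to\mathbb R$,*
$$\mathbf R_{\mathcal T}(G_f)\le\tfrac12\,\mathbf E_{\mathcal T_{\mathbf X}}(1-g)_++\tfrac12\,\beta_q\,\big\|(g-yf)_+\big\|_{L_p(\mathcal S)},\tag{2}$$
*and the right-hand side is convex in $(f,g)$.*

*Conversely, suppose that some randomized classifier errs at each $(\mathbf x,y)$ with probability at most $a(\mathbf x)+b(\mathbf x,y)$, where $a,b\ge0$. Then some $(f,g)$ satisfies $\frac12(1-g)_+\le a$ and $\frac12(g-yf)_+=b$ everywhere.*

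*Proof.* The error probability $\ell(\mathbf x,y)$ of $G_f$ satisfies
$$\ell\le\tfrac12(1-yf)_+\le\tfrac12(1-g)_++\tfrac12(g-yf)_+.\tag{3}$$
Integrate under $\mathcal T$ and apply Hölder's inequality to the last term. Convexity holds because both integrands are positive parts of affine functions.

For the converse, take $g=b(\cdot,1)+b(\cdot,-1)$ and $f=b(\cdot,-1)-b(\cdot,1)$, so that $g-yf=2b$. The error probabilities at $(\mathbf x,1)$ and $(\mathbf x,-1)$ sum to one, hence $1\le2a+g$. □

Thus (2) dominates every bound obtained from a pointwise two-term decomposition. Th. 1 follows from the choice $f=M_\rho$ and $g=(1+M_\rho^2)/2$.

**The Algorithm.** Fix a degree $D$, a weight $B\ge1$ and an accuracy $\epsilon\in(0,1)$. Let $\mathcal F_D$ be the reproducing kernel Hilbert space of $K(\mathbf x,\mathbf x')=\sum_{j=0}^D(\mathbf x\cdot\mathbf x')^j$, with feature map $(\mathbf x^{\otimes j})_{j\le D}$. We have $K(\mathbf x,\mathbf x)\le D+1$. A product of at most $D$ linear forms $\mathbf w_i\cdot\mathbf x$ has norm at most $\prod_i\|\mathbf w_i\|$ in $\mathcal F_D$. We minimize
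$$J_B(f,g)=\tfrac12\,\mathbf E_{\mathcal T_{\mathbf X}}(1-g)_++\tfrac B2\,\mathbf E_{\mathcal S}(g-yf)_+$$
by stochastic gradient descent [21].

The algorithm receives $n$ source examples $(\mathbf x_i,y_i)$ and $n$ target inputs $\mathbf x_i'$, all independent. Let $\eta=\epsilon/(2(D+1)B^2)$ and $f_1=g_1=0$. At step $i$, set $I_i=\mathbf I[g_i(\mathbf x_i)>y_if_i(\mathbf x_i)]$ and $I_i'=\mathbf I[g_i(\mathbf x_i')<1]$, and update
$$(f_{i+1},g_{i+1})=(f_i,g_i)-\eta\,v_i,\qquad v_i=\tfrac12\Big(-BI_i\,y_iK(\mathbf x_i,\cdot),\ \ BI_i\,K(\mathbf x_i,\cdot)-I_i'\,K(\mathbf x_i',\cdot)\Big).$$
The output is $\bar f=\frac1n\sum_{i\le n}f_i$. The cost is $O(n^2)$ kernel evaluations.

**Theorem 3.** *The output satisfies*
$$\mathbf E\,\mathbf R_{\mathcal T}(G_{\bar f})\le\inf_{f,g\in\mathcal F_D}\Big\{J_B(f,g)+\frac{(D+1)B^2(\|f\|^2+\|g\|^2)}{\epsilon n}\Big\}+\frac\epsilon2+\mathbf E_{\mathcal S}(\omega-B)_+ .$$
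*The last term vanishes if $B\ge\beta_\infty$, and is at most $\beta_q^qB^{1-q}$ for every finite $q>1$.*

*Proof.* Since $\ell\le1$, we have $\omega\ell\le\min(\omega,B)\,\ell+(\omega-B)_+$. Apply (3), bounding $\min(\omega,B)$ by $\omega$ in its first term and by $B$ in its second. This gives, for every $(f,g)$,
$$\mathbf R_{\mathcal T}(G_f)\le J_B(f,g)+\mathbf E_{\mathcal S}(\omega-B)_+ .$$
Moreover $(\omega-B)_+\le\omega^qB^{1-q}$.

Write $\Theta_i=(f_i,g_i)$ and fix $\Theta=(f,g)$. Let $L_i$ be the version of $J_B$ computed on the $i$-th pair of examples. Then $v_i$ is a subgradient of $L_i$ at $\Theta_i$, and $\|v_i\|^2\le\frac54(D+1)B^2$. Hence
$$L_i(\Theta_i)-L_i(\Theta)\le\langle v_i,\Theta_i-\Theta\rangle=\frac{\|\Theta_i-\Theta\|^2-\|\Theta_{i+1}-\Theta\|^2}{2\eta}+\frac\eta2\|v_i\|^2 .\tag{4}$$
The last term is at most $\epsilon/2$. As $\Theta_i$ is independent of the $i$-th pair, the left-hand side has expectation $\mathbf E J_B(\Theta_i)-J_B(\Theta)$. Average over $i$ and use the convexity of $J_B$. □

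**Band Tasks in Polynomial Time.** Cubic polynomials are enough to make every point of the band free of charge.

**Theorem 4.** *Let $D=3$ and $B\ge\beta_\infty$. For every $W\ge1$, every $\mathbf w$ with $\|\mathbf w\|\le W$, and every $\kappa\in(0,1/2]$,*
$$\mathbf E\,\mathbf R_{\mathcal T}(G_{\bar f})\le\frac1\kappa\Pr_{\mathcal T}\big(|\mathbf w\cdot\mathbf x|<1+\kappa\big)+\frac{BW^3}\kappa\Pr_{\mathcal S}\big(y\,\mathbf w\cdot\mathbf x<-1\big)+\frac{4B^2W^6}{\kappa^2\epsilon n}+\frac\epsilon2 .$$
*In particular, with $B=\beta$ and $n\ge8\beta^2W^6/(\kappa\epsilon)^2$, the expected risk is at most $\epsilon$ on every $(W,\kappa,\beta)$-band task.*

*Proof.* Let $z=\mathbf w\cdot\mathbf x$ and $\Delta=(1+\kappa)^2-1\ge2\kappa$. Take $g=(z^2-1)/\Delta$ and $f=z\,g$. Then
$$1-g=\frac{(1+\kappa)^2-z^2}{\Delta},\qquad\qquad yf-g=\frac{(yz-1)^2\,(yz+1)}{\Delta}.\tag{5}$$
So $\frac12(1-g)_+$ vanishes when $|z|\ge1+\kappa$, and is at most $1/\kappa$ otherwise. Likewise, $\frac12(g-yf)_+$ vanishes when $yz\ge-1$, and is at most $(W+1)^2W/(4\kappa)\le W^3/\kappa$ otherwise. Finally,
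$$\|f\|^2+\|g\|^2\le(1+W^2+W^4+W^6)/\Delta^2\le W^6/\kappa^2 .$$
Apply Th. 3. □

Like Th. 1, this bound has a label-free target term and a source term weighted by the divergence. The difference is that the source mass of the band does not appear. By the last term of Th. 3, the time also remains polynomial if $\beta_\infty$ is replaced by $\beta_q$ for any fixed $q>1$.

For majority votes, $z^2$ and $z^3$ are votes of pairs and triples of voters, weighted by $\rho^2$ and $\rho^3$. The algorithm drops the constraint that these weights be products. Identity (5) shows that the relaxed problem still has value zero on band tasks. Multiplying a constraint by a square in this way is the basic step of sum-of-squares relaxations [22].

Pairs alone would not do. On the line, put $z=4\mathbf x$, and let $y$ be uniform and independent of $yz$. Let $yz=2$ under $\mathcal T$. Under a distribution $\mathcal U$, let $yz=-1$ with probability $4/5$ and $yz=4$ otherwise. Then $\mathcal S=(\mathcal T+\mathcal U)/2$ gives a $(4,\frac12,2)$-band task. All quadratic $f,g$ satisfy $\mathbf E_{\mathcal U}g=\mathbf E_{\mathcal T}g$ and $\mathbf E_{\mathcal U}yf=0$. Therefore $J_2(f,g)\ge\frac12\mathbf E_{\mathcal T}(1-g)+\frac12\mathbf E_{\mathcal U}(g-yf)=\frac12$.

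In finite dimension, the gap, the norm bound and the hyperparameters can all be removed.

**Theorem 5.** *Let $\mathbf X\subset\mathbb R^d$. Suppose that some $\mathbf w$ satisfies $y\,\mathbf w\cdot\mathbf x\ge-1$ $\mathcal S$-a.s. and $|\mathbf w\cdot\mathbf x|>1$ $\mathcal T_{\mathbf X}$-a.s. Given $n\ge2$ source examples and $m\ge2$ target inputs, consider the linear program that asks for polynomials $f,g$ of degree at most three with*
$$y_if(\mathbf x_i)\ge g(\mathbf x_i)\quad(i\le n),\qquad\qquad g(\mathbf x_j')\ge1\quad(j\le m).$$
*It is almost surely feasible. With probability at least $1-\delta$, every solution satisfies, for all $q>1$,*
$$\mathbf R_{\mathcal T}(\operatorname{sign}f)\le\epsilon_m+\beta_q\,\epsilon_n^{1-1/q},\qquad\text{where }\ \epsilon_n=C\,\frac{d^3\ln n+\ln(2/\delta)}n$$
*and $C$ is an absolute constant.*

*Proof.* Feasibility follows from (5) with $\kappa=\min_j|\mathbf w\cdot\mathbf x_j'|-1>0$. The sets $\{g-yf>0\}$ and $\{1-g>0\}$ are positivity sets of vector spaces of dimension $O(d^3)$, so they have VC dimension $O(d^3)$.

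In a class of VC dimension $V\ge1$, with probability $1-\delta/2$, every set missed by $n$ independent points has mass $O((V\ln n+\ln(2/\delta))/n)$ [23]. Hence $\Pr_{\mathcal S}(yf<g)\le\epsilon_n$ and $\Pr_{\mathcal T}(g<1)\le\epsilon_m$. Outside these two events, $yf\ge g\ge1$. Hölder's inequality transfers the first event to $\mathcal T$. □

The program has $O(d^3)$ variables, so it is solved in time polynomial in the bit size of the samples. The strict inequality cannot be weakened. Indeed, let the source be uniform on $\{(\mathbf x,1),(\mathbf x,-1)\}$ with $\mathbf w\cdot\mathbf x=1$. Either point can be the target, with $\beta_\infty=2$, and no learner can tell which.

**Committees of Linear Voters.** We now let the unreliable region be more than a band. Take vectors $\mathbf w_1,\dots,\mathbf w_k$ of norm at most one and any rule $F:\{-1,1\}^k\to\{-1,0,1\}$, where $0$ means "no opinion". Define
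$$F_\gamma(\mathbf x)=F\big(\operatorname{sign}\mathbf w_1\cdot\mathbf x,\dots,\operatorname{sign}\mathbf w_k\cdot\mathbf x\big)\ \mathbf I\big[\min_j|\mathbf w_j\cdot\mathbf x|\ge\gamma\big].$$
We call $(\mathcal S,\mathcal T)$ a $(k,\gamma)$-*committee task* if, for some unknown such vectors and rule, $yF_\gamma(\mathbf x)\ge0$ $\mathcal S$-a.s. and $F_{2\gamma}(\mathbf x)\ne0$ $\mathcal T_{\mathbf X}$-a.s.

One example is a pair of linear voters that never err jointly on the source and that agree, with a margin, on the target. Another is a linear classifier that is correct on an unknown polyhedron with $k-1$ facets, the source being arbitrary outside it. The target must then lie in the polyhedron, with a margin from its facets and from the decision boundary. Affine tests are obtained by appending a constant coordinate.

**Theorem 6.** *Let $k\ge1$ and $0<\gamma\le1/2$. There are*
$$D=O\big(k\log(2k)\log\tfrac1\gamma\big)\qquad\text{and}\qquad n=(B/\epsilon)^2\,(1/\gamma)^{O(k\log(2k)\log(1/\gamma))}$$
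*such that the algorithm has expected risk at most $\epsilon$ on every $(k,\gamma)$-committee task with $\beta_\infty\le B$.*

The point is that the conditions $yf\ge g$ and $g\ge1$ survive multiplication by a function that is at least one. We may thus build $f$ and $g$ from *rational* functions and clear the denominators. We use Newman's approximation [24], as was done for intersections of halfspaces in [25, 26].

*Proof.* Let $l=\lceil\log_2(4/\gamma)\rceil$, $s=\lceil\log_9(10k)\rceil$ and $\delta=9^{-s}\le1/(10k)$. Define
$$A(t)=\prod_{i=0}^{l}(t+2^{-i})^{2s},\qquad V(t)=A(t)+A(-t)\ \ge\ 2^{-sl(l+1)} .$$
For $t\in[2^{-l},1]$, each ratio $|t-2^{-i}|/(t+2^{-i})$ is at most $1$. It is at most $1/3$ for an index with $2^{-i}\le t\le2^{1-i}$. Hence $A(-t)\le\delta A(t)$.

For $z\in[-1,1]$, put $t(z)=(z-\frac32\gamma)/2\in[-1,1]$ and $\xi(z)=A(t(z))/V(t(z))\in[0,1]$. Since $\gamma/4\ge2^{-l}$, we have $\xi(z)\le\delta$ for $z\le\gamma$ and $\xi(z)\ge1-\delta$ for $z\ge2\gamma$. In particular $\xi(z)+\xi(-z)\le1+\delta$. With $z_j=\mathbf w_j\cdot\mathbf x$ and $c\in\{-1,1\}$, let
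$$\Pi_c(\mathbf x)=\sum_{\sigma:\,F(\sigma)=c}\ \prod_{j=1}^k\xi(\sigma_jz_j).$$
If $F_\gamma(\mathbf x)\ne c$, every $\sigma$ in this sum has an index $j$ with $\sigma_jz_j<\gamma$. Summing over $j$ gives $\Pi_c\le2k\delta(1+\delta)^{k-1}\le1/4$. If $F_{2\gamma}(\mathbf x)\ne0$, then $\Pi_1+\Pi_{-1}\ge(1-\delta)^k\ge3/4$.

Let $Z=2^{2ksl(l+1)}\prod_jV(t(z_j))\,V(t(-z_j))$, so that $Z\ge1$, and set
$$f=4Z\,(\Pi_1-\Pi_{-1}),\qquad g=4Z\,\big(\Pi_1+\Pi_{-1}-\tfrac12\big).$$
On the source, $yf-g=4Z(\frac12-2\Pi_{-y})\ge0$. On the target, $g\ge1$. Thus $J_B(f,g)=0$.

Both $f$ and $g$ are polynomials in $z_1,\dots,z_k$ of degree at most $D=4ks(l+1)$. The sum of the absolute values of the coefficients is submultiplicative, and is at most $2$ for each factor $\pm t(\pm z_j)+2^{-i}$. For $f$ and $g$, this sum is therefore $2^{O(ksl^2)}$. It bounds their norms in $\mathcal F_D$, because each monomial has norm at most one. Apply Th. 3. □

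## 4 The Cost of Adapting Without the Target Sample

**Labels Are Not the Obstacle.** With unlimited computation, the target sample can be discarded. The upper bound below is the "specialists" argument of [27].

**Proposition 7.** *On $(W,\kappa,\beta)$-band tasks in $\mathbb R^d$, some learner using only $n$ source examples has expected target risk at most $\beta d\log_2(1+6W/\kappa)/n$. If $W\ge2\sqrt d$ and $n\ge\beta d$, every learner has worst-case expected risk at least $\beta(d-1)/(8n)$, even if it knows $\mathcal T_{\mathbf X}$.*

*Proof.* Take a $\kappa/3$-net $\mathcal N$ of the ball of radius $W$, with $|\mathcal N|\le(1+6W/\kappa)^d$. Each $\mathbf v\in\mathcal N$ starts with weight one. It votes $\operatorname{sign}\mathbf v\cdot\mathbf x$ if $|\mathbf v\cdot\mathbf x|>1+\kappa/2$, and abstains otherwise. Predict the examples in turn by weighted majority. After a mistake, delete the wrong voters and double the weights of the correct ones. The total weight never increases.

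The net point closest to $\mathbf w$ is never wrong, and it votes everywhere on $\Gamma=\{y\,\mathbf w\cdot\mathbf x\ge1+\kappa\}$. So at most $\log_2|\mathcal N|$ mistakes occur in $\Gamma$. Return one of the $n$ successive predictors at random. Its errors in $\Gamma$ have expected source mass at most $\log_2|\mathcal N|/n$, and $\mathcal T(\Gamma)=1$.

For the lower bound, give the basis vectors independent uniform labels $\sigma_i$, and let $\mathbf w=(1+\kappa)\sigma$. The target puts mass $\beta/(2n)$ on each of $d-1$ basis vectors, and the rest on the last one. The source is $\mathcal T/\beta$ plus mass $1-1/\beta$ at $(\mathbf 0,1)$. Each of the $d-1$ light points is unseen with probability at least $1/2$, and is then misclassified with probability $1/2$. □

**Statistical Queries.** A $(Q,\tau,m)$-*learner* receives $m$ independent target inputs and asks at most $Q$ adaptive queries $\psi:\mathbf X\times Y\to[-1,1]$. Each answer is $\mathbf E_{\mathcal S}\psi$ up to an adversarial error of at most $\tau$ [28]. Its computation is unlimited.

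On band tasks in $\mathbb R^d$, our algorithm fits this model with $Q$, $1/\tau$ and $m$ polynomial in $d,W,1/\kappa,\beta,1/\epsilon$. Replace the source part of $v_i$ by its expectation, which takes $O(d^3)$ queries. An error of norm $\zeta$ adds at most $\zeta\|\Theta_i-\Theta\|$ to (4), and at most $\zeta$ to the bound on $\|v_i\|$. All these norms are polynomially bounded, so an inverse-polynomial $\zeta$ gives risk at most $2\epsilon$.

**Theorem 8.** *Let $0<\kappa\le1/2$ and $\Lambda=\ln\beta/\sqrt\kappa$.*

*(a) Suppose that $\beta\ge\sqrt{2/\kappa}$ and $d\ge(5\Lambda)^4$, and let $N=d^{\,\Lambda/(170\ln(2/\kappa))}$. For every $(Q,\tau,m)$-learner, there are a $(3\sqrt d,\kappa,\beta)$-band task in $\mathbb R^d$ and valid answers for which its expected target risk is at least*
$$\frac12-\frac{Q\,\beta^m}{2\tau^2N}.$$
*In this task, the label has the same conditional law in both domains.*

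*(b) For all $d,W,\beta\ge1$ and $\epsilon\in(0,1)$, some $(Q,\tau,0)$-learner has target risk at most $\epsilon$ on every $(W,\kappa,\beta)$-band task in $\mathbb R^d$, with $Q$, $1/\tau$ and running time at most $(2dW)^{O(\ln(8\beta/\epsilon)/\sqrt\kappa)}$.*

For instance, take $\beta=d$ and $\kappa=d^{-1/3}$. With target data, the task is solved in time polynomial in $d$. Without them, risk $0.4$ requires $Q/\tau^2\ge\exp(d^{1/6})$ for large $d$. The factor $\beta^m$ shows that a few target points do not remove the difficulty.

The proof of (a) combines the Fourier argument of [29] with hidden coordinates in the style of the pattern matrix method [30]. The labels in the band come from a duality argument, as in [17].

**Lemma 9.** *Let $L\ge1$, and let $U\subset\{-1,1\}^L$ be the set of points with fewer than $L/4$ negative coordinates. There is $\varphi:\{-1,1\}^L\to[-1,1]$ with $\varphi=1$ on $U$ whose Fourier coefficients $\widehat\varphi(J)$ vanish for all $|J|\le L/30$.*

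*Proof.* We claim that, under the uniform measure, every polynomial $P$ of degree at most $L/30$ satisfies $\mathbf E|P|\mathbf I_U\le\frac12\mathbf E|P|$. If $L<30$, then $P$ is constant, and $\Pr(U)\le1/2$ by symmetry.

Let $L\ge30$. Bonami's inequality $\|P\|_4\le3^{\deg P/2}\|P\|_2$ [31], together with $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$, gives $\|P\|_2\le3^{L/30}\|P\|_1$. Hoeffding's inequality gives $\Pr(U)\le e^{-L/8}$. By Cauchy–Schwarz,
$$\mathbf E|P|\mathbf I_U\le e^{-L/16}\,3^{L/30}\,\|P\|_1\le\tfrac12\|P\|_1 .$$

The claim implies $|\mathbf E P\mathbf I_U|\le\mathbf E|P|\mathbf I_{U^c}$. So $P\mathbf I_{U^c}\mapsto-\mathbf E P\mathbf I_U$ is a well-defined linear functional of norm at most one on a subspace of $L_1(U^c)$. By Hahn–Banach, it is represented by a function $\varphi$ on $U^c$ with $|\varphi|\le1$. Setting $\varphi=1$ on $U$ gives $\mathbf E P\varphi=0$ for every such $P$. □

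*Proof of Th. 8(a).* **Parameters.** Let $r$ be the largest even integer with $r\le\sqrt{2/\kappa}$. Then $r\ge2$ and $r\ge1/\sqrt{2\kappa}$. Let $L=\lfloor\ln\beta/\ln r\rfloor\ge1$. We have
$$\frac{\Lambda}{\sqrt2\,\ln(2/\kappa)}\le Lr\le\frac52\Lambda\le\frac{d^{1/4}}2 .$$
Let $\nu=\lfloor\sqrt d/(Lr)\rfloor\ge d^{1/4}$ and $M=Lr\nu\le\sqrt d$. It follows that $\nu^{rL/30}\ge N$.

**The tasks.** Let $u$ be uniform on $\{-1,1\}^M$, with coordinates indexed by $[L]\times[r]\times[\nu]$. The input is the unit vector $\mathbf x=u\otimes u/M$, embedded in $\mathbb R^d$. A secret $s\in[\nu]^{L\times r}$ defines, for each $j\le L$,
$$t_j=\sum_{i=1}^ru_{j,i,s_{ji}},\qquad\chi_j=(-1)^{r/2}\prod_{i=1}^ru_{j,i,s_{ji}} .$$
Each $t_j$ is even, and $t_j=0$ implies $\chi_j=1$. Let $\Psi_s(u)=\varphi(\chi_1,\dots,\chi_L)$. As $r$ is even, this is a function of $\mathbf x$.

For $\sigma\in\{-1,1\}$, the source $\mathcal S_{s,\sigma}$ draws $y$ with conditional mean $\sigma\Psi_s(u)$. The target is this source conditioned on $t_1=\dots=t_L=0$. Since $\binom r{r/2}2^{-r}\ge1/r$, the density ratio is at most $r^L\le\beta$.

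Consider the score
$$z=1+\kappa-\frac\kappa L\sum_{j=1}^Lt_j^2 .$$
Let $c_j$ be the indicator vector of the coordinates summed in $t_j$, and let $e$ be any basis vector of $\mathbb R^M$. Then $\sigma z=\mathbf w\cdot\mathbf x$ for
$$\mathbf w=\sigma M\Big((1+\kappa)\,e\otimes e-\frac\kappa L\sum_jc_j\otimes c_j\Big),\qquad\|\mathbf w\|\le M(1+\kappa+\kappa r)\le3\sqrt d .$$
We always have $z\ge1+\kappa-\kappa r^2\ge-1$. If $z>1$, then $\sum_jt_j^2<L$, so fewer than $L/4$ of the $t_j$ are nonzero. In that case $\Psi_s=1$ and $y=\sigma$. On the target, $z=1+\kappa$. Hence (1) holds, and the target label is $\sigma$.

**One query.** Let $\mathcal S_0$ have the same inputs and independent uniform labels. For a query $\psi$, put $\psi'(u)=(\psi(\mathbf x,1)-\psi(\mathbf x,-1))/2$. Then
$$\mathbf E_{\mathcal S_{s,\sigma}}\psi-\mathbf E_{\mathcal S_0}\psi=\sigma\,\mathbf E_u[\psi'\Psi_s].$$
The Fourier expansion of $\Psi_s$ has coefficient $\pm\widehat\varphi(J)$ on the set $E(J,s)=\{(j,i,s_{ji}):j\in J,\ i\le r\}$, and no other terms. Since $\sum_J\widehat\varphi(J)^2\le1$, Lemma 9 and Cauchy–Schwarz give
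$$\big(\mathbf E_u[\psi'\Psi_s]\big)^2\le\sum_{|J|>L/30}\widehat{\psi'}\big(E(J,s)\big)^2 .$$
A given set of coordinates can equal $E(J,s)$ for only one $J$. For a uniform $s$, it does so with probability at most $\nu^{-r|J|}\le1/N$. By Parseval's identity, the right-hand side has mean at most $1/N$. Therefore $|\mathbf E_u[\psi'\Psi_s]|>\tau$ with probability at most $1/(\tau^2N)$.

**The learner.** Draw $s$ and $\sigma$ uniformly. The oracle answers $\mathbf E_{\mathcal S_0}\psi$ whenever this is valid, and the exact value otherwise. Fix the learner's coins. A target sample $T$ determines the queries asked when all answers come from $\mathcal S_0$. Call $(s,T)$ *bad* if one of these answers is invalid. This event does not depend on $\sigma$.

If $T$ were drawn from $(\mathcal S_{\mathbf X})^m$ independently of $s$, the event would have probability at most $Q/(\tau^2N)$. The true law of $(s,T)$ has density at most $\beta^m$ with respect to that product law. So $\Pr(\text{bad})\le Q\beta^m/(\tau^2N)$.

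When $(s,T)$ is not bad, the output is the same for both values of $\sigma$, and its two target risks sum to one. The average risk is thus at least $\frac12(1-\Pr(\text{bad}))$, and some $(s,\sigma)$ has at least the average risk. □

*Proof of Th. 8(b).* We use Chebyshev polynomials $T_D$, as in reliable learning [16]. Let $D$ be the least odd integer with $D\ge\ln(8\beta/\epsilon)/\sqrt\kappa$, and let $f^*=T_D(\mathbf w\cdot\mathbf x)$. On the source, $yf^*=T_D(y\,\mathbf w\cdot\mathbf x)\ge-1$. Since $\cosh\sqrt\kappa\le1+\kappa$, on $\Gamma=\{y\,\mathbf w\cdot\mathbf x\ge1+\kappa\}$ we have
$$yf^*\ge\cosh(D\sqrt\kappa)\ge4\beta/\epsilon .$$
The Chebyshev recurrence gives $\|f^*\|\le(3W)^D$ in $\mathcal F_D$. Put $\zeta=(3W)^{-D}$.

Let $\mathcal L(f)=\mathbf E_{\mathcal S}\ln(1+e^{-yf})$, and suppose that $\|\nabla\mathcal L(f)\|\le\zeta$. The weight $\mu=1/(1+e^{yf})$ lies in $(0,1)$, and is at least $1/2$ where $yf\le0$. Hence
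$$1\ge-\langle\nabla\mathcal L(f),f^*\rangle=\mathbf E_{\mathcal S}[\mu\,yf^*]\ge\frac{2\beta}\epsilon\,\mathcal S\big(\Gamma\cap\{yf\le0\}\big)-1 .$$
As $\mathcal T(\Gamma)=1$, this gives $\mathbf R_{\mathcal T}(\operatorname{sign}f)\le\epsilon$.

To find such an $f$, start at $0$ and estimate the gradient by a vector $v$, within $\zeta/4$. This takes at most $(d+1)^D$ queries of tolerance $\zeta(d+1)^{-D/2}/4$. Stop if $\|v\|\le3\zeta/4$. Otherwise subtract $v/(D+1)$ from $f$ and repeat. The function $\mathcal L$ is $(D+1)$-smooth, so each step decreases it by at least $\|v\|^2/(6(D+1))$. Since $\mathcal L\ge0$ and $\mathcal L(0)=\ln2$, there are at most $8(D+1)/\zeta^2$ steps. □

**Arbitrary Polynomial-Time Learners.** We use the decisional learning with errors (LWE) assumption [32] in the following form. There are a modulus $P\ge8$, polynomial in $\lambda$, and a law of integer noise $e$ with $|e|<P/8$, such that the following holds. For a uniform secret $s\in\mathbb Z_P^\lambda$, polynomially many samples $(a,\langle a,s\rangle+e\bmod P)$ with uniform $a$ cannot be distinguished from uniform samples with constant advantage in polynomial time. Reading such samples through quadratic thresholds is an idea of Klivans and Sherstov [33].

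**Theorem 10.** *Under LWE, no source-only learner with training and prediction time polynomial in $d,W,1/\kappa,\beta$ has expected target risk at most $0.4$ on all $(W,\kappa,\beta)$-band tasks in $\mathbb R^d$. This holds even if one deterministic function labels both domains.*

*Proof.* Given a sample $(a,b)$, draw $y$ uniformly. If $y=-1$, add $\lfloor P/2\rfloor$ to $b$ modulo $P$. Call the result $b'$, and view all residues as integers in $[0,P)$. Let $u=(1,a,b')$, $C=(\lambda+2)P^2$ and $\mathbf x=u\otimes u/C$. This defines the source.

For LWE samples, the integer $t=b'-\langle a,s\rangle$ determines $y$, and $|t|\le R:=\lambda P^2$. Set $\beta=100(2R+1)$ and $\kappa=1/(4R^2)$. For any value $t_0$ of probability at least $1/\beta$, take as target the source conditioned on $t=t_0$. Let $\sigma$ be the label there, and consider the score
$$\sigma\big(1+\kappa-\kappa(t-t_0)^2\big).$$
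It equals $\sigma(1+\kappa)$ if $t=t_0$, and lies in $[-1,1]$ otherwise. We have $t-t_0=\langle c,u\rangle$ with $c=(-t_0,-s,1)$ and $\|c\|^2\le3R^2$. So the score is linear in $\mathbf x$, with norm at most $2C$. Each such target therefore gives a $(2C,\kappa,\beta)$-band task.

The output of a source-only learner does not depend on $t_0$, and the remaining values of $t$ have total mass at most $0.01$. Its expected *source* risk is thus at most $0.41$. For uniform samples, $y$ is independent of $\mathbf x$, and any prediction errs with probability $1/2$. Running the learner within its time bound and testing it on one fresh example distinguishes the two cases with advantage at least $0.09$. □

**Limitations.** Our algorithms return polynomial threshold functions, and we do not claim that they minimize the DALC objective itself. The exponents of Th. 4 are not optimized, and we report no experiments. We do not know whether committees of two arbitrary linear voters can be handled in polynomial time.
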